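# The price of a fixed clipping box in safe performance boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned input can be made safe by clipping it to a fixed box and adding it to a stabilising base controller. This work asks which constraint-satisfying regulators survive the clipping. We call a design $\rho$-complete if it is safe for every signal in the box and reproduces every stabilising regulator that uses at most a fraction $\rho$ of the symmetrised constraints. For stabilisable and observable linear plants with $n$ states and $m$ inputs, one convex programme yields a static gain and a box, possibly oblique if $m>1$, that attain any $\rho<(2n+\sqrt m)^{-2}$ when disturbances and initial errors are sufficiently small. For general bounded disturbances, about half this level is attained whenever some regulator achieves it. The result extends to recurrent neural network plants under a small-gain condition. For linear single-input plants, the constant $(2n+1)^{-2}$ is worst-case optimal among linear time-invariant base controllers of any order, whereas the optimal order for nonlinear base controllers is $1/n$. A two-state example shows that static designs certified by an invariant ellipsoid admit no such guarantee.

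## I. INTRODUCTION

Learned controllers are easier to deploy when their guarantees do not depend on the outcome of training. For stability, this is achieved by internal model control (IMC) and Youla-type parametrisations [2], [3]. Under state feedback these parametrisations are complete, so guaranteeing stability by construction excludes no stable closed loop.

Constraints are usually handled by correcting the learned input in a state-dependent way, through a predictive safety filter [4], [5] or a projection layer [6]. Such corrections can be very expressive, but they require online optimisation or a description of the safe inputs at each state.

Ravasio, Saccani, Farina and Ferrari-Trecate [1] proposed a simpler mechanism for plants modelled by recurrent neural networks (RNNs). The learned input is clipped to a fixed box and added to a static feedback, and safety is certified by an invariant ellipsoid. Their Theorem 3 recovers the stable closed loops that remain in the ellipsoid and whose deviation from the static feedback lies in the box. It does not say how large this class is. A box must be small enough to be safe when used adversarially forever, and large enough to contain the moves of good regulators. It is not evident that any base controller reconciles the two requirements.

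In this work, we quantify this conflict. For linear plants, the loss can be bounded in terms of the plant dimensions alone, regardless of time constants, unstable modes and the number of constraints. We are not aware of an earlier bound of this kind.

*Contributions:*

(i) We give a convex design of the gain and the box with an explicit completeness level. It applies to linear plants and to RNN plants satisfying a small-gain condition (Theorem 2).

(ii) For linear single-input plants with small disturbances, we prove that its worst-case level $(2n+1)^{-2}$ cannot be improved by any linear time-invariant (LTI) base controller (Theorem 4).

(iii) For the same plants, we prove that nonlinear base controllers attain the level $1/(6n+6)$ and cannot in general exceed $1/n$ (Theorem 5).

(iv) We show that requiring an invariant ellipsoid, as in [1], can force an arbitrarily small level already for $n=2$ (Proposition 7).

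The proofs build on classical ideas. The matrix inequality in our design is that of linear-quadratic control [7], and the choice of its weights is modelled on D-optimal design [8]. Boyd and Doyle [9] proved that the peak gain of a stable scalar filter of order $n$ is at most $2n+1$ times its $H_\infty$ norm. We adapt their Hankel argument and their use of widely separated poles. Here, however, the upper bound must hold for all constraints at once, and the lower bound for all base controllers at once. The conservatism of ellipsoidal bounds on the peak gain of a given system was observed in [10].

*Preliminaries:* The symbols $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_F$ stand for the Euclidean, sum, maximum and Frobenius norms, and $|x|_P^2=x^\top Px$. Row $i$ of a matrix $M$ is $M_i$. For a sequence $\mathbf z$ we set $\|\mathbf z\|_\infty=\sup_k|z(k)|_\infty$. For a scalar sequence $f$ we set $\|f\|_1=\sum_k|f(k)|$ and $\hat f(\zeta)=\sum_kf(k)\zeta^k$, and $*$ denotes convolution. An exponent $p\in[1,\infty]$ is fixed throughout, and $\mathcal L_p$ is the set of causal operators that map $\ell_p$ into $\ell_p$.

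## II. PROBLEM STATEMENT

### A. The plant model

We consider the model class used in [1],
$$x^+=A_xx+B_uu+B_\sigma\sigma(v)+w,\qquad v=\tilde Ax+\tilde Bu,\qquad y=Cx,$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, componentwise sigmoids $\sigma_l$, and constraints $u\in\mathbb U$, $y\in\mathbb Y$. We fix an equilibrium $(\bar x,\bar u,\bar v,\bar y)$. From now on, $x,u,v,y$ denote deviations from it.

Choose $v^{\max}_l>0$, $s_l$ and $\delta_l$ such that the slope of $\sigma_l$ lies in $[s_l-\delta_l,s_l+\delta_l]$ within distance $v^{\max}_l$ of $\bar v_l$. With $A=A_x+B_\sigma\operatorname{diag}(s_l)\tilde A$ and $B=B_u+B_\sigma\operatorname{diag}(s_l)\tilde B$, the error dynamics is
$$x(k+1)=Ax(k)+Bu(k)+B_\sigma\varphi(v(k))+w(k).\tag{1}$$
Here $\varphi_l(v_l)=\sigma_l(\bar v_l+v_l)-\sigma_l(\bar v_l)-s_lv_l$ vanishes at zero and is $\delta_l$-Lipschitz on $|v_l|\le v^{\max}_l$. The plant is called *linear* if $B_\sigma=0$.

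**Assumption 1.** The pair $(A,B)$ is stabilisable and $(A,C)$ is observable. The sets $\mathbb U$ and $\mathbb Y$ are bounded polytopes with $\bar u$ and $\bar y$ in their interiors.

**Assumption 2.** It holds that $x(0)\in\mathbb X_0$ and $w(k)\in\mathbb W$. Both sets are compact, contain the origin and are symmetric about it.

We call the corresponding sequences $\mathbf w_{\rm e}=(x(0),w(0),w(1),\dots)$ *admissible*. The phrase *for small disturbances* means that $\mathbb X_0$ and $\mathbb W$ lie in a sufficiently small ball. Its radius may depend on the plant and on the level $\rho$ introduced below.

Divide each row of the inequalities defining $\mathbb U$ and $\mathbb Y$ by its slack at the equilibrium. Collect the resulting linear forms, together with the ratios $v_l/v^{\max}_l$ if the plant is not linear, in a vector
$$z=C_zx+D_zu\in\mathbb R^N.$$
We work with the constraint $|z|_\infty\le1$. It comprises the input and output constraints, symmetrised about the equilibrium, and a locality constraint on the activations. The conditions of [1, Corollary 1] enforce two-sided bounds of the same type. By Assumption 1, $u$ and $y$ are linear functions of $z$.

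### B. The control scheme

As in [1], the input is $u=u_{\rm s}+u_{\rm b}$. An internal copy of (1) reconstructs $\mathbf w_{\rm e}$ exactly, and the boosting input is
$$\mathbf u_{\rm b}=G_{\rm b}^{-1}\operatorname{clip}\big(G_{\rm b}\,\mathcal M(\mathbf w_{\rm e})\big),\qquad\mathcal M\in\mathcal L_p,\tag{2}$$
where clip saturates each entry to $[-1,1]$. Thus $u_{\rm b}(k)$ lies in the box $\mathbb U_{\rm b}=\{b:|G_{\rm b}b|_\infty\le1\}$. We allow any invertible $G_{\rm b}$, whereas [1] takes it diagonal. For $m=1$ there is no difference.

In general, the base input $u_{\rm s}(k)$ may be any function of $x(0),\dots,x(k)$ and $u_{\rm b}(0),\dots,u_{\rm b}(k-1)$. The base controller is *LTI* if this dependence is linear and time-invariant, and *static* if $u_{\rm s}=Kx$, as in [1].

A *design* consists of a base controller and a box. It is *safe* if, for every admissible $\mathbf w_{\rm e}$ and every sequence $\mathbf u_{\rm b}$ with values in $\mathbb U_{\rm b}$,

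- $\|\mathbf z\|_\infty\le1$, and
- $(\mathbf x,\mathbf u)\in\ell_p$ whenever $(\mathbf w_{\rm e},\mathbf u_{\rm b})\in\ell_p$.

A safe design can be used with any $\mathcal M\in\mathcal L_p$.

### C. The completeness problem

For $\rho\in(0,1]$, let $\mathcal R(\rho)$ be the set of causal state-feedback regulators, possibly nonlinear and time-varying, that give $\|\mathbf z\|_\infty\le\rho$ for all admissible $\mathbf w_{\rm e}$ and $(\mathbf x,\mathbf u)\in\ell_p$ for all admissible $\mathbf w_{\rm e}\in\ell_p$.

A design *retains* a regulator if, for some $\mathcal M\in\mathcal L_p$, it generates the same trajectories as the regulator for all admissible $\mathbf w_{\rm e}$. It is **$\rho$-complete** if it is safe and retains every regulator in $\mathcal R(\rho)$. We ask how large $\rho$ can be made.

This level controls the performance lost by clipping. Fix any loss and any distribution of admissible sequences, and let $J^\star(\rho)$ be the infimum of the expected loss over $\mathcal R(\rho)$. The expected loss $J(\mathcal M)$ of a $\rho$-complete design satisfies
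$$J^\star(1)\le\inf_{\mathcal M\in\mathcal L_p}J(\mathcal M)\le J^\star(\rho).$$
Hence clipping costs no more than tightening the constraints by the factor $\rho$.

## III. STABILISING CONTROLLER DESIGN

We use a linear-quadratic gain for the cost $\sum_k|z(k)|_\Lambda^2$, where $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_N)$. The essential point is the choice of the weights. Define the matrix
$$\Psi=\begin{bmatrix}C_z^\top\\D_z^\top\end{bmatrix}\Lambda\begin{bmatrix}C_z&D_z\end{bmatrix}+\begin{bmatrix}A^\top\\B^\top\end{bmatrix}P\begin{bmatrix}A&B\end{bmatrix}-\begin{bmatrix}P&0\\0&0\end{bmatrix},$$
and write its last $m$ rows as $[\,S\ \ R\,]$, with $R\in\mathbb R^{m\times m}$. Since $\Psi$ is linear in $(P,\mu)$, the following programme is convex:
$$\begin{aligned}\max_{P,\mu}\quad&2\log\det P+\tfrac1{\sqrt m}\log\det R\\ \text{s.t.}\quad&\Psi\succeq0,\quad P\succ0,\quad R\succ0,\quad\mu\ge0,\quad\textstyle\sum_i\mu_i=1.\end{aligned}\tag{3}$$
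Given a maximiser, set $K=-R^{-1}S$, $A_K=A+BK$ and $C_K=C_z+D_zK$. The linear part of the pre-stabilised system is
$$x^+=A_Kx+Bu_{\rm b},\qquad z=C_Kx+D_zu_{\rm b}.\tag{4}$$
Its impulse response from $R^{1/2}u_{\rm b}$ to $z$ is $h(0)=D_zR^{-1/2}$ and $h(k)=C_KA_K^{k-1}BR^{-1/2}$ for $k\ge1$. Throughout, we write
$$c=2n+\sqrt m.$$

**Lemma 1.** Under Assumption 1, problem (3) has a maximiser. For every maximiser, $A_K$ is Schur stable and
$$\sum_{k\ge0}|h_i(k)|\le c,\qquad i=1,\dots,N.\tag{5}$$
Moreover, every trajectory of (4) with bounded $\mathbf z$ satisfies, for any initial state and all $t\ge0$,
$$R^{1/2}u_{\rm b}(t)=\sum_{k\ge0}h(k)^\top\Lambda z(t+k).\tag{6}$$
□

All proofs are given in the Appendix. The lemma addresses both requirements on the box. Inequality (5) bounds the effect of an arbitrary boosting input on each constraint. Identity (6) uses the same coefficients to bound the boosting input along any safe trajectory.

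## IV. BOX DESIGN AND COMPLETENESS

### A. The box

Define
$$\beta_j=\sum_{k,i}\mu_i|h_{ij}(k)|,\qquad\kappa=\max_i\sum_{k,j}|h_{ij}(k)|\beta_j,$$
$$\theta=\max_i\sum_{k\ge0}\sum_l\big|(C_KA_K^kB_\sigma)_{il}\big|\,\delta_lv^{\max}_l.$$
Let $\omega$ be the supremum of $\|\mathbf z\|_\infty$ over admissible $\mathbf w_{\rm e}$ for the loop $x^+=A_Kx+w$, $z=C_Kx$. The numbers $\theta$ and $\omega$ bound the shares of the constraints used by the nonlinearity and by the disturbances. The design procedure is as follows.

*Step 1:* Solve (3) and set $u_{\rm s}=Kx$.

*Step 2:* Evaluate $\beta$, $\kappa$, $\theta$ and $\omega$.

*Step 3:* If $\theta+\omega<1$, set
$$\rho_{\rm b}=\frac{1-\theta-\omega}{(1+\theta)\kappa},\qquad G_{\rm b}=\frac{\operatorname{diag}(\beta_1,\dots,\beta_m)^{-1}R^{1/2}}{(1+\theta)\rho_{\rm b}}.\tag{7}$$

### B. Main results

**Theorem 2.** Under Assumptions 1 and 2, all $\beta_j$ are positive, $1\le\kappa\le c^2$, and the following statements hold.

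**(i)** If $\theta+\omega<1$, the design (7) is $\rho_{\rm b}$-complete. The pre-stabilised system is also incrementally input-to-state stable: there are $\Gamma>0$ and $\lambda\in(0,1)$ such that any two trajectories with admissible $\mathbf w_{\rm e},\mathbf w_{\rm e}'$ and boosting inputs in $\mathbb U_{\rm b}$ satisfy
$$|x(k)-x'(k)|\le\Gamma\sum_{j=0}^k\lambda^{k-j}\big(|w_{\rm e}(j)-w_{\rm e}'(j)|+|u_{\rm b}(j)-u_{\rm b}'(j)|\big).\tag{8}$$

**(ii)** Suppose that $\theta<1$ and that $\mathcal R(\rho_0)$ is nonempty, where
$$\rho_0=\frac{1-\theta}{1+\theta}\cdot\frac1{2c^2+1}.$$
Then $\theta+\omega<1$ and $\rho_{\rm b}\ge\rho_0$. □

For a linear plant $\theta=0$, and $\omega$ tends to zero with the size of $\mathbb X_0$ and $\mathbb W$. This gives a guarantee that involves only the dimensions.

**Corollary 3.** Consider a linear plant under Assumptions 1 and 2. For each $\rho<(2n+\sqrt m)^{-2}$, the design (7) is $\rho$-complete for small disturbances. For disturbances of any size, it is $\rho$-complete with $\rho=1/(2c^2+1)$, provided that $\mathcal R(\rho)$ is nonempty. □

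The level $\rho_{\rm b}$ computed for a given plant may be larger than these bounds. In the worst case, however, the first bound is exact for $m=1$, even if the base controller is allowed to be dynamic.

**Theorem 4.** Let $n\ge1$ and $\rho>(2n+1)^{-2}$. Consider the single-input plant
$$x_j^+=a_jx_j+(a_j-1)u+w_j,\qquad a_j=\frac1{1-\varepsilon^{2j-1}},\qquad j=1,\dots,n,\tag{9}$$
with constraints $|u|\le1$ and $|x|_\infty\le1$. If $\varepsilon>0$ is sufficiently small, then for small disturbances no design with an LTI base controller is $\rho$-complete. □

**Remark 4.1.** Some restriction on the nonlinearity is unavoidable. For any $\rho\in(0,1]$, take the one-neuron plant $x^+=L(\tanh u-u\tanh(\rho)/\rho)+w$, with $|u|,|x|\le1$ and $\mathbb X_0,\mathbb W\subseteq[-\rho,\rho]$. Applying $u(0)=\pm\rho$ and then zero defines two regulators in $\mathcal R(\rho)$. A design that retains both also permits $u(0)=\rho/2$, which is unsafe for large $L$. □

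**Remark 4.2.** For $m\ge2$, oblique boxes are needed. Take $x^+=L(u_1-u_2)+w$, with $|u|_\infty,|x|\le1$ and $\mathbb X_0,\mathbb W\subseteq[-\rho,\rho]$. A design with diagonal $G_{\rm b}$ that permits $u(0)=\pm(\rho,\rho)$ also permits $(\rho,-\rho)$. Hence it can be $\rho$-complete only if $\rho\le1/(2L)$. □

### C. Nonlinear base controllers

The quadratic loss in Theorem 4 is due partly to the box and partly to the linearity of the base controller. The next result separates the two effects.

**Theorem 5.** **(i)** Consider a linear single-input plant under Assumptions 1 and 2, and let $\rho=1/(6n+6)$. If $\mathcal R(\rho)$ is nonempty, there is a $\rho$-complete design with a nonlinear dynamic base controller.

**(ii)** Let $\rho>1/n$. Consider the shift register $x^+=(u,x_1,\dots,x_{n-1})+w$, with constraints $|u|\le1$ and $|x|_1\le1$. For small disturbances, no design is $\rho$-complete, whatever its base controller. □

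Since $6n+6<(2n+1)^2$ for $n\ge2$, nonlinear base controllers outperform all LTI ones on the plants (9) when $n\ge2$ and both $\varepsilon$ and the disturbances are small. Part (i) is an existence result. Its controller uses an invariant set that may be hard to compute, and we do not claim (8) for it.

The main ingredient converts a trajectory with a small peak into one with a small sum, without changing the first input.

**Lemma 6.** Let $m=1$, and let $(\mathbf x,\mathbf u,\mathbf z)$ be a bounded trajectory of $x^+=Ax+Bu$, $z=C_zx+D_zu$, with $x(0)=0$. There is an exponentially decaying trajectory $(\mathbf x',\mathbf u',\mathbf z')$ with $x'(0)=0$, $u'(0)=u(0)$ and
$$\max_i\sum_{k\ge0}|z_i'(k)|\le\mathrm e\,(n+1)\|\mathbf z\|_\infty,$$
where $\mathrm e$ is Euler's number. □

## V. CASE STUDY

We compare the two ways of certifying safety on a plant with one fast and one slow mode,
$$x_1^+=u+w_1,\qquad x_2^+=x_2+\varepsilon u+w_2,\qquad0<\varepsilon<1,\tag{10}$$
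with constraints $|u|,|x_1|,|x_2|\le1$.

For every $\varepsilon$, Corollary 3 guarantees any level below $1/25$ for small disturbances. The gain $K=[\,0\ \ {-1}\,]$ can also be checked by hand. If $\mathbf w_{\rm e}=0$ and $|u_{\rm b}|\le r$, then $|x_2|\le r$ and $|u|,|x_1|\le2r$. Conversely, every regulator in $\mathcal R(\rho)$ satisfies $|u-Kx|\le2\rho$. Taking $r=2\rho$ therefore attains any $\rho<1/4$ for small disturbances.

A design obtained from [1, Corollary 1] has an additional property. There is an ellipsoid $\{x:|x|_Q\le1\}$, contained in the state constraints, that is invariant for all $u_{\rm b}\in\mathbb U_{\rm b}$.

**Proposition 7.** Let $\rho>3\varepsilon^{1/4}$. For small disturbances, no static design for (10) that admits such an ellipsoid is $\rho$-complete. □

As the time scales separate, the level available with an ellipsoidal certificate thus tends to zero, however the gain and the box are tuned. The same architecture, certified through its impulse response, keeps a constant level.

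## CONCLUSIONS

For linear plants with small disturbances, a static gain and a fixed box retain all regulators that are safe with a margin depending only on the plant dimensions. For one input, the optimal worst-case level is $(2n+1)^{-2}$ with LTI base controllers and of order $1/n$ with nonlinear ones. The static design is obtained from a convex programme and extends to RNN plants under a small-gain condition. The optimal constants for several inputs and for large disturbances remain open.

## VI. APPENDIX: PROOFS OF THE MAIN RESULTS

**Proof of Lemma 1.**

*Strict feasibility and existence.* By observability, some matrix $F=A+LC$ has all its eigenvalues outside the closed unit disc. Hence $F^\top P_0F\succ P_0$ for some $P_0\succ0$. On the subspace $z=0$ we have $u=0$ and $Cx=0$, so the form $|Ax+Bu|_{P_0}^2-|x|_{P_0}^2$ is positive definite there. By Finsler's lemma, $\Psi\succ0$ when $\Lambda=I/N$ and $P$ is a small positive multiple of $P_0$.

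Next, let $K_0$ be a stabilising gain. The inequality $\Psi\succeq0$ implies $P\preceq A_{K_0}^\top PA_{K_0}+C_{K_0}^\top\Lambda C_{K_0}$. Iterating shows that the feasible set is bounded. On this set, the objective tends to $-\infty$ as $P$ or $R$ becomes singular, so a maximiser exists.

*Optimality conditions.* By strict feasibility, at any maximiser there are multipliers $X\succeq0$ and $\tau\in\mathbb R$ such that $\Psi X=0$ and
$$Y=[A\ \ B]X[A\ \ B]^\top+2P^{-1}+\tfrac1{\sqrt m}BR^{-1}B^\top,\tag{11}$$
$$[C_{z,i}\ \ D_{z,i}]X[C_{z,i}\ \ D_{z,i}]^\top+\tfrac1{\sqrt m}|h_i(0)|^2\le\tau.\tag{12}$$
Here $Y$ is the upper-left $n\times n$ block of $X$, and (12) holds with equality when $\mu_i>0$. Take the trace of (11) against $P$ and add the $\mu$-weighted sum of (12). Since $R=D_z^\top\Lambda D_z+B^\top PB$, this gives
$$\tau=2n+\sqrt m+\operatorname{tr}(\Psi X)=c.$$

Let $E=[I\ \ K^\top]^\top$. The relation $[S\ \ R]X=0$ gives $X=EYE^\top$, and (11) gives $Y\succ0$. Thus (11) is a strict Lyapunov equation for $A_K$. It follows that $A_K$ is Schur stable and
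$$Y\succeq2\sum_{a\ge0}A_K^aP^{-1}(A_K^a)^\top.\tag{13}$$
Moreover, $\Psi X=0$ now yields $\Psi E=0$. Along (4) we therefore have
$$|x^+|_P^2+|z|_\Lambda^2=|x|_P^2+|u_{\rm b}|_R^2.\tag{14}$$

*Proof of (5).* Set $\mathsf A=P^{1/2}A_KP^{-1/2}$, $\mathsf B=P^{1/2}BR^{-1/2}$ and $\mathsf C=C_KP^{-1/2}$. By (14), the matrix
$$V=\begin{bmatrix}\mathsf A&\mathsf B\\\Lambda^{1/2}\mathsf C&\Lambda^{1/2}h(0)\end{bmatrix}$$
satisfies $V^\top V=I$. Hence $\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top\preceq I$, which implies $\sum_{a\ge0}|\mathsf A^a\mathsf B|_F^2\le n$. From (12) and (13),
$$\tfrac1{\sqrt m}|h_i(0)|^2+2\sum_{a\ge0}|\mathsf C_i\mathsf A^a|^2\le c.$$
Write $h_i(k+1)=(\mathsf C_i\mathsf A^{\lceil k/2\rceil})(\mathsf A^{\lfloor k/2\rfloor}\mathsf B)$. In each factor, every exponent occurs at most twice. The Cauchy–Schwarz inequality then gives
$$\sum_{k\ge0}|h_i(k)|\le\sqrt c\,\sqrt{\sqrt m+2n}=c.$$

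*Proof of (6).* Let $\xi=P^{1/2}x$. Multiplying the system equations by $V^\top$ gives
$$\xi(t)=\mathsf A^\top\xi(t+1)+\mathsf C^\top\Lambda z(t),\qquad R^{1/2}u_{\rm b}(t)=\mathsf B^\top\xi(t+1)+h(0)^\top\Lambda z(t).$$
If $\mathbf z$ is bounded, so are $u=Kx+u_{\rm b}$ and $y$. By observability, so is $\xi$. Since $\mathsf A$ is Schur stable, iterating the first identity and substituting it into the second yields (6). □

**Proof of Theorem 2.**

*Bounds on $\kappa$.* Applying (6) to the impulse responses gives $\sum_{k,i}\mu_ih_{ij}(k)^2=1$ for each $j$. Hence $\beta_j>0$ and $1\le\beta_j\max_{i,k}|h_{ij}(k)|\le\kappa$. By the triangle inequality and (5),
$$|\beta|\le\sum_i\mu_i\sum_k|h_i(k)|\le c.$$
Therefore $\kappa\le|\beta|\max_i\sum_k|h_i(k)|\le c^2$.

*Decomposition.* Along any trajectory of (1), set $u_{\rm b}=u-Kx$. Then $z=z^w+z^{\rm b}+z^\varphi$, where the three terms are the responses of the linear loop to $\mathbf w_{\rm e}$, to $\mathbf u_{\rm b}$ and to $B_\sigma\varphi(\mathbf v)$. By the definition of $\theta$,
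$$|z^\varphi(k)|_\infty\le\theta\max_{j<k}|z(j)|_\infty\tag{15}$$
whenever this maximum is at most one.

*Boosting input of a safe regulator.* Let $\rho\le1$. We claim that every regulator in $\mathcal R(\rho)$ satisfies, for all admissible $\mathbf w_{\rm e}$ and all $t$ and $j$,
$$|(R^{1/2}u_{\rm b}(t))_j|\le(1+\theta)\rho\beta_j.\tag{16}$$
Replace $w(k)$ by zero for $k\ge t$. The sequence remains admissible and, by causality, $u_{\rm b}(t)$ is unchanged. Let $\tilde z$ be the output of (4), started from $x(t)$ at time $t$ and driven by the boosting input of this modified trajectory. The difference $z-\tilde z$ is the response to $\varphi$ from time $t$ onwards. Hence $|\tilde z(k)|_\infty\le(1+\theta)\rho$ for $k\ge t$, and (6) gives (16).

*(i)* If the boosting input takes values in $\mathbb U_{\rm b}$, then $\|\mathbf z^{\rm b}\|_\infty\le(1+\theta)\rho_{\rm b}\kappa$. Induction on $k$, using (15), gives
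$$|z(k)|_\infty\le\omega+(1+\theta)\rho_{\rm b}\kappa+\theta=1.$$

To prove (8), let $\theta_\lambda$ be defined like $\theta$, with the $k$th term multiplied by $\lambda^{-k-1}$. Choose $\lambda<1$ larger than the spectral radius of $A_K$ and such that $\theta_\lambda<1$. Denote the sum in (8) by $d(k)$ and let $\eta(k)=|z(k)-z'(k)|_\infty$. Both trajectories stay in the region where $\varphi_l$ is $\delta_l$-Lipschitz, so for some constant $\Gamma_0$,
$$\eta(k)\le\Gamma_0d(k)+\theta_\lambda\max_{j<k}\lambda^{k-j}\eta(j).$$
Since $\lambda^{k-j}d(j)\le d(k)$, induction gives $\eta(k)\le\Gamma_0d(k)/(1-\theta_\lambda)$. Inserting this bound into the state equation proves (8), because $A_K/\lambda$ is Schur stable. Comparing with the zero trajectory and applying Young's inequality gives $\ell_p$-stability. The design is therefore safe.

Now take a regulator in $\mathcal R(\rho_{\rm b})$ and let $\mathcal M$ be its closed-loop map $\mathbf w_{\rm e}\mapsto\mathbf u-K\mathbf x$. Extend it to all sequences by first replacing inadmissible samples with zero. Then $\mathcal M\in\mathcal L_p$. By (16), its values lie in $\mathbb U_{\rm b}$, so the clipping in (2) is inactive. As in [1, Theorem 3], induction on time shows that the scheme reproduces the trajectories of the regulator.

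*(ii)* Take a regulator in $\mathcal R(\rho_0)$. For every admissible $\mathbf w_{\rm e}$, we have $z^w=z-z^\varphi-z^{\rm b}$. By (15) and (16), $\omega\le(1+\theta)\rho_0(1+\kappa)$. Consequently,
$$1-\theta-\omega\ge(1+\theta)\rho_0(2c^2-\kappa)\ge(1+\theta)\rho_0\kappa>0,$$
which proves both claims. □

**Test trajectories.** The lower bounds share the following observation. Consider a stabilisable linear single-input plant, a box $[-r,r]$, a stabilising gain $K_0$, and $0<\rho'<\rho$. For small disturbances, the law $u=K_0x$ gives $\|\mathbf z\|_\infty\le\rho-\rho'$.

Call $(\mathbf x^\circ,\mathbf u^\circ)$ a *test trajectory* if it is a finitely supported trajectory of the undisturbed plant with $x^\circ(0)=0$ and $\|\mathbf z^\circ\|_\infty\le\rho'$. By superposition, the regulator $u=u^\circ+K_0(x-x^\circ)$ belongs to $\mathcal R(\rho)$. Hence a $\rho$-complete design generates every test trajectory, at $\mathbf w_{\rm e}=0$, with $\|\mathbf u_{\rm b}\|_\infty\le r$.

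**Proof of Theorem 4.** Fix $\rho'$ with $(2n+1)^{-2}<\rho'<\rho$, and suppose that a design with an LTI base controller is $\rho$-complete. Set $\lambda_j=1/a_j=1-\varepsilon^{2j-1}$ and $t_j=1-\varepsilon^{2j}$, so that
$$0=t_0<\lambda_1<t_1<\dots<\lambda_n<t_n<1.$$
Let $\mathbf w_{\rm e}=0$ and let $\mathbf u$ be bounded. The state of (9) is bounded if and only if $\hat u(\lambda_j)=0$ for all $j$. In that case
$$x_j(k)=-(1-\lambda_j)\sum_{l\ge0}\lambda_j^lu(k+l),$$
and so $\|\mathbf z\|_\infty=\|\mathbf u\|_\infty$.

In closed loop, $u=f*u_{\rm b}$ for a causal sequence $f$ with $f(0)=1$. Safety requires $r\|f\|_1\le1$ and $\hat f(\lambda_j)=0$ for all $j$. By scaling test trajectories, for every finitely supported $u$ with $\hat u(\lambda_j)=0$ for all $j$, the causal solution of $f*b=u$ satisfies
$$\|b\|_\infty\le(r/\rho')\|u\|_\infty.\tag{17}$$

*The inverse of $f$.* Let $\hat\chi(\zeta)=\prod_j(\zeta-\lambda_j)$, and define the power series $\hat g=\hat\chi/\hat f$. For a finitely supported sequence of signs $\xi$, the choice $u=\chi*\xi$ gives $b=g*\xi$. Hence (17) implies $\|g\|_1<\infty$. Since $\hat f\hat g=\hat\chi$, the points $\lambda_j$ are the only zeros of $\hat f$ in the closed unit disc, and they are simple. In particular, the numbers $d_j=\hat f(t_j)$ alternate in sign.

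Expand $1/\hat\chi$ in partial fractions. Each function $(\hat g(\zeta)-\hat g(\lambda_l))/(\zeta-\lambda_l)$ has summable Taylor coefficients, so
$$\frac1{\hat f(\zeta)}=\hat g_+(\zeta)+\sum_{l=1}^n\alpha_l\frac{1-\lambda_l}{\zeta-\lambda_l}\tag{18}$$
for real numbers $\alpha_l$ and a causal summable sequence $g_+$. Expanding (18) on the unit circle gives a summable two-sided sequence $\gamma$ that is the convolution inverse of $f$, namely
$$\gamma(k)=g_+(k)\quad(k\ge0),\qquad\gamma(-k)=\sum_l\alpha_l(1-\lambda_l)\lambda_l^{k-1}\quad(k\ge1).$$
The bounded sequence $b$ in (17) therefore equals $\gamma*u$.

Fix an integer $H$ and take $T>H+n$. Let $u(k)=\operatorname{sign}\gamma(T-k)$ for $|k-T|\le H$. Choose $u(0),\dots,u(n-1)$ so that $\hat u(\lambda_j)=0$ for all $j$, and set the other entries to zero. These first $n$ entries solve a Vandermonde system whose right-hand side tends to zero as $T\to\infty$. Thus $b(T)\to\sum_{|k|\le H}|\gamma(k)|$, while $\|u\|_\infty\le1$ for large $T$. Letting $H\to\infty$, inequality (17) yields $\|\gamma\|_1\le r/\rho'$. Hence
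$$\rho'\|f\|_1\|\gamma\|_1\le1.\tag{19}$$

*Lower bounds on the two norms.* For a function $F$, define
$$\mathcal V(F)=|F(t_0)|+\sum_{j=1}^n|F(t_j)-F(t_{j-1})|.$$
Every causal summable sequence $a$ satisfies $\mathcal V(\hat a)\le\|a\|_1$, because $\mathcal V(\zeta^k)\le1$ for all $k\ge0$. Since the $d_j$ alternate in sign,
$$\|f\|_1\ge\mathcal V(\hat f)=2\sum_{j=0}^{n-1}|d_j|+|d_n|.\tag{20}$$

Below, $o(1)$ denotes terms that tend to zero with $\varepsilon$, uniformly in $f$. We have
$$\frac{1-\lambda_l}{t_j-\lambda_l}=\frac1{1-\varepsilon^{2(j-l)+1}},$$
which tends to $1$ if $l\le j$ and to $0$ otherwise. By (18),
$$\mathcal V(1/\hat f)\le\|g_+\|_1+(1+o(1))\sum_l|\alpha_l|.$$
The geometric distribution $(1-\lambda_l)\lambda_l^{k-1}$ has mass $1-o(1)$ on the range $\varepsilon^{-2l+2}<k\le\varepsilon^{-2l}$. These ranges are disjoint, so $\sum_{k\ge1}|\gamma(-k)|\ge(1-o(1))\sum_l|\alpha_l|$. It follows that
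$$\|\gamma\|_1\ge(1-o(1))\mathcal V(1/\hat f)=(1-o(1))\Big(2\sum_{j=0}^{n-1}\frac1{|d_j|}+\frac1{|d_n|}\Big).\tag{21}$$
By (20), (21) and the Cauchy–Schwarz inequality, $\|f\|_1\|\gamma\|_1\ge(1-o(1))(2n+1)^2$. For small $\varepsilon$, this contradicts (19). □

**Proof of Lemma 6.** We use a dilation argument in the spirit of the Wiener-norm estimates in [11].

Restrict the system to its controllable subspace and put it in controller canonical form. Trajectories from the origin then correspond bijectively to real causal sequences $\xi$, in such a way that $u(0)=\xi(0)$ and $\hat z_i=q_i\hat\xi$. Here the $q_i$ are fixed polynomials of degree at most $n$. The sequence $\xi$ of the given trajectory is bounded.

Let $\tau=\sqrt{n/(n+1)}$, and take the trajectory corresponding to $\xi'(k)=\tau^{4k}\xi(k)$. It decays exponentially and has the same first input. Consider
$$F(\zeta)=\zeta^{-n}q_i(\zeta)\,\hat\xi(\tau^2/\zeta).$$
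This is a power series in $1/\zeta$ that converges for $|\zeta|>\tau^2$. By Parseval's identity, its mean square over a centred circle is nonincreasing in the radius.

On $|\zeta|=\tau$ we have $\tau^2/\zeta=\bar\zeta$, so $|F|=\tau^{-n}|\hat z_i|$. On $|\zeta|=1/\tau$ we have $\tau^2/\zeta=\tau^4\bar\zeta$, so $|F|=\tau^n|\hat z_i'|$. Therefore
$$\sum_k\tau^{-2k}z_i'(k)^2\le\tau^{-4n}\sum_k\tau^{2k}z_i(k)^2\le\frac{\tau^{-4n}\|\mathbf z\|_\infty^2}{1-\tau^2}.$$
By the Cauchy–Schwarz inequality,
$$\sum_k|z_i'(k)|\le\frac{\tau^{-2n}}{1-\tau^2}\|\mathbf z\|_\infty=\Big(1+\frac1n\Big)^n(n+1)\|\mathbf z\|_\infty\le\mathrm e\,(n+1)\|\mathbf z\|_\infty.$$
□

**Proof of Theorem 5.**

*(i)* The construction combines a gauge-function controller [12] with a splitting of the state as in tube-based control [13].

*An invariant set.* Let $\mathcal Z_0$ be the closed convex hull of all pairs $\pm(x(k),u(k))$ generated by regulators in $\mathcal R(\rho)$ under admissible sequences. Let $\mathcal S_0$ be its projection onto the state space. By observability, $\mathcal Z_0$ is compact. Moreover, $|z|_\infty\le\rho$ on $\mathcal Z_0$, and
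$$\mathbb X_0\subseteq\mathcal S_0,\qquad[A\ \ B]\mathcal Z_0+\mathbb W\subseteq\mathcal S_0.$$
The last inclusion holds for the generating pairs, by causality and the symmetry of $\mathbb W$, and it extends to their closed convex hull.

Let $K_0$ be stabilising and let $\mathcal S_1$ be a centred ellipsoid that $A+BK_0$ maps into its interior. For small $b_0>0$, the set $\mathcal Z_1=\{(x,K_0x+b):x\in\mathcal S_1,\ |b|\le b_0\}$ is mapped by $[A\ \ B]$ into the interior of $\mathcal S_1$. Put $\mathcal Z=\mathcal Z_0+\mathcal Z_1$, whose projection is $\mathcal S=\mathcal S_0+\mathcal S_1$. By compactness,
$$[A\ \ B]\mathcal Z+\mathbb W\subseteq\eta\mathcal S\quad\text{for some }\eta<1.\tag{22}$$
Since $1+2\mathrm e(n+1)<6n+6$, we can scale $\mathcal Z_1$ and $\mathcal S_1$ down until $\rho_1=\max_{\mathcal Z}|z|_\infty$ satisfies
$$\rho_1\big(1+2\mathrm e(n+1)\big)\le1.\tag{23}$$

*The design.* Let $|\cdot|_{\mathcal S}$ be the norm with unit ball $\mathcal S$. Let $\pi(x)$ be the input of least modulus with $(x,\pi(x))\in|x|_{\mathcal S}\mathcal Z$. Set $r_0=\max\{u:(0,u)\in\mathcal Z\}>0$ and $\mathbb U_{\rm b}=[-2r_0,2r_0]$.

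By (22), the undisturbed trajectory that starts with the pair $(0,r_0)$ and then follows $\pi$ stays in $\mathcal Z$. Let $(\mathbf x',\mathbf u',\mathbf z')$ be obtained from it by Lemma 6. The base controller splits the past boosting inputs as $u_{\rm b}=b^{(1)}+b^{(2)}$ and computes
$$x^{(1)}(k)=x(k)-\frac1{r_0}\sum_{j<k}b^{(2)}(j)x'(k-j),$$
$$u_{\rm s}(k)=\pi(x^{(1)}(k))+\frac1{r_0}\sum_{j<k}b^{(2)}(j)u'(k-j).$$
Once $u_{\rm b}(k)$ has been applied, it sets $b^{(1)}(k)=u_{\rm b}(k)$ if $(x^{(1)}(k),\pi(x^{(1)}(k))+u_{\rm b}(k))\in\mathcal Z$, and $b^{(1)}(k)=0$ otherwise.

*Safety.* Let $u^{(1)}=\pi(x^{(1)})+b^{(1)}$. Since $x'(0)=0$ and $u'(0)=r_0$,
$$(x,u)=(x^{(1)},u^{(1)})+r_0^{-1}\,b^{(2)}*(x',u').$$
Hence $(x^{(1)},u^{(1)})$ solves the plant equation with the same $\mathbf w_{\rm e}$. By (22) and induction, it stays in $\mathcal Z$. Since $|b^{(2)}|\le2r_0$, Lemma 6 and (23) give $\|\mathbf z\|_\infty\le\rho_1+2\mathrm e(n+1)\rho_1\le1$. Furthermore,
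$$|x^{(1)}(k+1)|_{\mathcal S}\le\eta|x^{(1)}(k)|_{\mathcal S}+|Bb^{(1)}(k)+w(k)|_{\mathcal S}.$$
As $|\pi(x)|$ is bounded by a multiple of $|x|$ and $(\mathbf x',\mathbf u')$ is summable, $\ell_p$-stability follows.

*Retention.* Along a trajectory of a regulator in $\mathcal R(\rho)$, both $(x,u)$ and $(x,\pi(x))$ lie in $\mathcal Z$. By convexity and symmetry, so does $(0,(u-\pi(x))/2)$. Hence $u_{\rm b}=u-\pi(x)$ lies in $\mathbb U_{\rm b}$. With this boosting input, $b^{(2)}$ vanishes identically and the trajectory is reproduced. The map $\mathbf w_{\rm e}\mapsto\mathbf u_{\rm b}$, extended as in the proof of Theorem 2, belongs to $\mathcal L_p$.

*(ii)* Fix $\rho'\in(1/n,\rho)$ and suppose that a design with box $[-r,r]$ is $\rho$-complete. The impulses $u(0)=\pm\rho'$ generate test trajectories with the same value of $u_{\rm s}(0)$, so $r\ge\rho'$. Now take $\mathbf w_{\rm e}=0$ and choose $u_{\rm b}(k)=r$ if $u_{\rm s}(k)\ge0$, and $u_{\rm b}(k)=-r$ otherwise. Then $|u(k)|\ge r$ for all $k$. Hence $|x(n)|_1\ge nr>1$, which contradicts safety. □

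**Proof of Proposition 7.** Suppose that $K=[\,k_1\ \ k_2\,]$ and $[-r,r]$ form a $\rho$-complete design with an invariant ellipsoid $\{|x|_Q\le1\}$ inside the state constraints. Let $\rho'=\rho/2$.

The input $(\rho',-\rho',0,\dots)$ generates a test trajectory, so $r\ge\rho'$. Another test trajectory slowly raises $x_2$ to $\rho'$, applies $u=0$ for two steps, and slowly returns to the origin. It passes through $x=(0,\rho')$ with $u=0$, so $|k_2|\rho'\le r$.

For $|x|_Q\le1$, invariance gives $|A_Kx\pm rB|_Q\le1$. By the parallelogram law,
$$|A_Kx|_Q^2+r^2|B|_Q^2\le1.$$
The point $B/|B|_Q$ lies in the ellipsoid, and the first entry of $B$ is one, so $|B|_Q\ge1$. The spectral radius $\varrho$ of $A_K$ therefore satisfies
$$r^2\le1-\varrho^2\le2(1-\varrho).$$
On the other hand,
$$(1-\varrho)^2\le|\det(I-A_K)|=\varepsilon|k_2|\le\varepsilon r/\rho'.$$
Combining the two inequalities gives $(\rho')^4\le r^3\rho'\le4\varepsilon$. Thus $\rho\le2\sqrt2\,\varepsilon^{1/4}<3\varepsilon^{1/4}$, a contradiction. □
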